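\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Federated Averaging of I.I.D.\ Low-Rank Updates: Error Feedback Lowers the Asymptotic Minimax Risk Only with Memory of Full-Matrix Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error feedback can remove the leading-order cost of compressing model updates, but its buffer is as large as the $d\times\ell$ weight matrix. Federated low-rank adaptation (LoRA) suggests a much smaller buffer, of the size of the low-rank factors. We determine what any such buffer can achieve when each client receives i.i.d.\ rank-$r$ updates with singular values at most $s_1,\dots,s_r$ and the server estimates their mean, which may have any rank. The uplink carries on average a fixed number $R$ of bits per LoRA parameter, and the downlink is unlimited. We let the number of rounds grow first and then the dimensions, with $r=o(\min(d,\ell))$. With $o(d\ell)$ bits of client memory, the normalized minimax risk over all interactive schemes is $(1+o(1))\min\sum_i s_i^2/\Phi(R_i)$, where $\Phi$ is an explicit function and the rates $R_i$ average to $R$. A scheme with no memory attains this value. Thus error feedback yields no first-order gain, even if its buffer can hold a growing number of complete updates. The threshold is sharp: whenever compression costs a constant factor, any fixed positive fraction of $d\ell$ bits yields a constant-factor gain. We also obtain the exact asymptotic risk of fine-tuning a Gaussian linear layer from streaming raw samples with $o(d\ell)$ bits of memory.
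\end{abstract}

\begin{IEEEkeywords}
Federated learning, low-rank adaptation, error feedback, memory constraints, rate allocation, minimax risk.
\end{IEEEkeywords}

\section{Introduction}
Many updates exchanged in federated fine-tuning have low rank. Low-rank adaptation (LoRA) \cite{hu} writes the update of a $d\times\ell$ layer as a product of two rank-$r$ factors, and some variants repeatedly merge this product into the model and start a new one \cite{relora,flora}. The gradient of a linear layer on $r$ samples also has rank at most $r$. Such an update is described by $r(d+\ell)$ numbers, but even these may exceed what a wireless uplink delivers in one round. The usual remedy is compression with error feedback, in which the client stores what it failed to send and transmits it later. This removes the effect of compression from the leading term of the convergence rate \cite{stich,karimireddy}.

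The remedy has a cost in memory. Residuals of different low-rank updates add up to a matrix of high rank, so the standard buffer has $d\ell$ entries even when every message has low rank \cite{powersgd}. Smaller buffers have therefore been proposed. The method of \cite{conef} compresses the buffer, and its bound acquires an extra leading-order term. Kim and Choi \cite{kimchoi} keep residuals of the two LoRA factors only. Their method, SOFT, divides the payload among nearly orthogonal rank components in proportion to squared importance scores and sparsifies the entries of each component. Their convergence bound contains a sparsification term that does not vanish with the number of rounds. These results are upper bounds for particular algorithms. They leave open whether some better use of a small buffer can recover the discarded information, and how the payload should be divided if it cannot.

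The lower bounds known to us do not answer these questions. Bounds for distributed estimation \cite{bgmnw,bho} limit communication but let a client keep all of its data. Streaming bounds \cite{bgw,wwd} limit memory but have no server that accumulates messages. One can combine the two by counting the memory as an extra message in every round. This gives nothing once the memory can hold one accurate update, which is already the case for a buffer of LoRA size. The range between $r(d+\ell)$ and $d\ell$ bits requires a different argument.

The compression of a single matrix is better understood. Sampling singular components with probabilities proportional to their singular values, capped at one, is optimal among unbiased approximations of limited rank \cite{atomo,bch}. These works count components rather than bits. The closest work is that of Ordentlich and Polyanskiy \cite{op}, who found the distortion-rate function for the product of two Gaussian matrices, with a phase transition at $0.906$ bits per entry. For square layers, our function $\Phi$ is one minus theirs. Their converse assumes that the two factors are encoded \emph{separately}. A federated client holds both factors and can add up many products before encoding them, which is exactly what error feedback exploits.

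We show that this freedom is asymptotically useless below $d\ell$ bits of memory. The key step is a sharp converse for \emph{joint} encoding of a sum of $o(\min(d,\ell))$ weighted rank-one components. We then cut the stream into blocks and reveal the memory after each block, as in reductions from memory to communication \cite{dagan}. When the memory is $o(d\ell)$, there is a block length that is long enough to make the revealed bits negligible and short enough for the converse to apply. A Fisher information argument in the manner of \cite{bho} turns this into a risk bound.

\textbf{Contributions.}\quad All results concern i.i.d.\ streams, an average uplink budget, and the limit of many rounds. The asymptotic statements below take a fixed rate and $r=o(\min(d,\ell))$.
\begin{itemize}
\item We determine the minimax risk of averaging rank-$r$ updates with $o(d\ell)$ bits of memory, including the leading constant, for every singular-value envelope and aspect ratio. The converse allows arbitrary encoders, full downlink feedback, and channel-dependent scheduling.
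\item We show that a memoryless unbiased code attains this risk. For square layers, it sends each weak component with probability proportional to its envelope value, and never sends a component at less than about $0.906$ bits per entry.
\item We prove that the threshold $d\ell$ is sharp, with no logarithmic gap, whenever compression costs a constant factor.
\item We determine the corresponding risk for a Gaussian linear layer, where clients see raw samples and need not form low-rank updates at all.
\end{itemize}

\section{System Model}\label{sec:model}
Table~\ref{tab:notation} lists the main symbols. Logarithms are to base two, and $\|\cdot\|$ is the Euclidean or Frobenius norm. By transposing if necessary, we take $d\ge\ell\ge2$.

\begin{table}[t]
\caption{Main Symbols}\label{tab:notation}
\centering
\begin{tabular}{cl}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$K$, $T$ & Numbers of clients and rounds\\
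$r$, $s$ & Rank and singular-value envelope of an update\\
$R$ & Average uplink bits per LoRA parameter\\
$M$ & Bits that a client keeps between rounds\\
$\omega$, $\Pi^t$ & Shared randomness and messages up to round $t$\\
$\cE(R,M)$ & Normalized minimax risk\\
$\Phi$, $\cV_s$ & Rate function and optimal allocation value\\
$\delta$ & Coding overhead $2\log(11d)/(d+\ell)$\\ \hline
\end{tabular}
\end{table}

\subsection{Low-Rank Updates}
Fix an envelope $s_1\ge\dots\ge s_r>0$. Let $\mathcal W(s)$ be the set of matrices
\begin{align}
W=\theta_B\theta_A=\sum_{i=1}^r\sigma_iu_iv_i^\T,\qquad 0\le\sigma_i\le s_i,
\end{align}
where the $u_i\in\mathbb R^d$ are orthonormal and so are the $v_i\in\mathbb R^\ell$. If $\theta_B$ has orthogonal columns and $\theta_A$ has orthogonal rows, the $\sigma_i$ are the importance scores of \cite{kimchoi}.

\subsection{Federated Averaging of Updates}
In round $t$, client $k$ receives an update $W_k^t$ drawn from an unknown distribution $P_k$ on $\mathcal W(s)$. All updates are independent, and the $P_k$ may differ. The server estimates
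\begin{align}
\theta^\ast=\frac1K\sum_{k=1}^K\E[W_k^1],
\end{align}
which minimizes the federated loss $K^{-1}\sum_k\E\|\theta-W_k^1\|^2$.

The rank of $\theta^\ast$ is unrestricted. The model thus describes fresh low-rank updates that accumulate in a weight matrix. Our converse does not apply when the client is known to resend nearly the same adapter in every round.

\subsection{Communication and Memory Model}
All parties know a random variable $\omega$ that is independent of the updates. It contains the channel gains and all random coins. Client $k$ keeps a state $m_k^t\in\{0,1\}^M$, initially zero. In round $t$, it computes its message and its new state as arbitrary measurable functions of
\begin{align}
(W_k^t,\;m_k^{t-1},\;\Pi^{t-1},\;\omega),
\end{align}
where $\Pi^{t-1}$ consists of all earlier messages of all clients. Hence the downlink, the server memory, and the computation within a round are unlimited.

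Each message belongs to a prefix-free binary code that may depend on $k$, $t$, $\Pi^{t-1}$, and $\omega$. An unscheduled client uses the code whose only word is empty. A scheme has \emph{rate} $R$ if, for all $(P_k)$, the expected total number of uplink bits is at most $KTRr(d+\ell)$. This permits any adaptation of the payload to fading. In the notation of \cite{kimchoi}, $R$ is the word length $v$ times the average sparsification ratio.

The server outputs $\hat\theta=\hat\theta(\Pi^T,\omega)$. We study
\begin{align}\label{eq:risk}
\cE(R,M)=\limsup_{T\to\infty}\;KT\inf_{\text{schemes}}\;\sup_{(P_k)}\E\|\hat\theta-\theta^\ast\|^2 .
\end{align}
Our lower bounds also hold for the limit inferior. Averaging uncompressed updates has worst-case normalized risk $\|s\|^2$.

\section{Component Dropping with Spherical Coding}\label{sec:code}
This section presents a memoryless code, which we call dropping and independent spherical coding (\textbf{DISC}). It combines component sampling \cite{atomo}, spherical-cap compression \cite{albasyoni}, and time sharing \cite{op}.

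\subsection{Rate Function}
Describing $u_i$ and $v_i$ with squared correlations $p,q\in[0,1)$ costs about
\begin{align}
\rho(p,q)=\frac{1}{2(d+\ell)}\left(d\log\frac1{1-p}+\ell\log\frac1{1-q}\right)
\end{align}
bits per entry. Define
\begin{align}
\Phi(x)&=\sup\{\E[pq]:\E[\rho(p,q)]\le x\},\label{eq:Phi}\\
\cV_s(R)&=\min\Big\{\sum_{i=1}^r\frac{s_i^2}{\Phi(R_i)}:\;R_i>0,\;\frac1r\sum_{i=1}^rR_i\le R\Big\},\label{eq:V}
\end{align}
where the supremum is over finitely supported laws of $(p,q)$.

Mixing laws shows that $\Phi$ is concave, and it is clearly nondecreasing. Moreover,
\begin{align}\label{eq:Phibounds}
(1-4^{-x})^2\le\Phi(x)\le1-4^{-x}.
\end{align}
The lower bound takes $p=q$. The upper bound follows from $pq\le\min(p,q)\le1-4^{-\rho(p,q)}$ and Jensen's inequality. Hence $\Phi$ is continuous, $\Phi(0)=0$, and the minimum in \eqref{eq:V} is attained. Scaling an allocation and using concavity gives
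\begin{align}\label{eq:scaling}
\cV_s(R')\le(R/R')\,\cV_s(R),\qquad 0<R'\le R.
\end{align}

\subsection{Coding Method}
To encode a unit vector $a\in\mathbb R^\nu$ at level $p\in(0,1)$, the client scans a shared sequence $c_1,c_2,\dots$ of independent uniform unit vectors. It sends the first index $I$ with $\langle c_I,a\rangle\ge\sqrt p$. The server forms $\hat a=c_I/\beta$, where $\beta=\E\langle c_I,a\rangle$ depends only on $\nu$ and $p$.

For each component $i$, fix a finitely supported law of $(p_i,q_i)$ with $\E[\rho(p_i,q_i)]\le R_i$ and $g_i=\E[p_iq_i]>0$. \textbf{DISC} treats the components independently, with fresh randomness in each round.
\begin{enumerate}
\item \textbf{Selection:} Draw $(p_i,q_i)$ from the shared randomness. If $p_iq_i=0$, send nothing and set $\hat W_i=0$.
\item \textbf{Encoding:} Otherwise draw a sign $\varsigma_i$ with mean $\sigma_i/s_i$. Encode $\varsigma_iu_i$ at level $p_i$ and $v_i$ at level $q_i$, with reconstructions $\hat u_i$ and $\hat v_i$.
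\item \textbf{Decoding:} Set $\hat W_i=s_i(p_iq_i/g_i)\hat u_i\hat v_i^\T$ and $\hat W=\sum_i\hat W_i$.
\end{enumerate}

\begin{lemma}\label{lem:code}
For every $W\in\mathcal W(s)$, \textbf{DISC} uses at most $(d+\ell)\sum_i(R_i+\delta)$ bits in expectation, where $\delta=2\log(11d)/(d+\ell)$. Its output satisfies
\begin{align}
\E[\hat W]=W,\qquad\E\|\hat W\|^2\le\sum_{i=1}^r s_i^2/g_i .
\end{align}
\end{lemma}
\begin{IEEEproof}
See \emph{Appendix~\ref{app:code}}.
\end{IEEEproof}

\subsection{Rate Allocation for Square Layers}\label{sec:alloc}
Let $d=\ell$. For a given value of $\rho(p,q)$, the product $pq$ is largest at $p=q$. Hence $\Phi$ is the concave envelope of $(1-4^{-x})^2$, which was computed in \cite{op}:
\begin{align}\label{eq:square}
\Phi(x)=\begin{cases}\kappa x,&x\le R^\ast,\\(1-4^{-x})^2,&x\ge R^\ast.\end{cases}
\end{align}
Here $R^\ast\approx0.906$ is the positive root of $4^x=1+4x\ln2$, and $\kappa=(1-4^{-R^\ast})^2/R^\ast\approx0.565$.

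Problem \eqref{eq:V} is convex, and its solution makes $s_i^2\Phi'(R_i)/\Phi(R_i)^2$ equal for all $i$. The budget therefore determines a level $s_0$ with the following property. A component with $s_i\ge s_0$ is always sent, at a rate $R_i\ge R^\ast$. A component with $s_i<s_0$ is sent with probability $s_i/s_0$ at rate $R^\ast$, and is dropped otherwise. If $rRs_1\le R^\ast\sum_is_i$, then all $R_i\le R^\ast$ and
\begin{align}\label{eq:nuclear}
\cV_s(R)=\frac{(\sum_is_i)^2}{\kappa rR}.
\end{align}

\section{Limits of Error Feedback}\label{sec:limits}

\subsection{Exact Risk with Small Memory}
We first bound how much of a sum of updates a joint encoder can convey. For weights $h_1,\dots,h_r>0$, let
\begin{align}
\Psi_h(x)=\max\Big\{\sum_{i=1}^rh_i^2\Phi(x_i):\;x_i\ge0,\;\frac1r\sum_{i=1}^rx_i\le x\Big\}.
\end{align}
This function is concave, continuous, and nondecreasing, with $\Psi_h(0)=0$.

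\begin{lemma}\label{lem:block}
Let $0<\varepsilon\le1/16$ and $n=Lr\le\varepsilon^2\ell$. Let $U_t\in\mathbb R^{d\times r}$ and $V_t\in\mathbb R^{\ell\times r}$, $1\le t\le L$, be independent. Suppose that they are either uniformly distributed orthonormal frames or matrices with i.i.d.\ $\mathcal N(0,1/d)$ and $\mathcal N(0,1/\ell)$ entries, respectively. Put $S=\sum_tU_t\operatorname{diag}(h)V_t^\T$. If $Z$ is a discrete function of all these matrices with entropy at most $xn(d+\ell)$ bits, then
\begin{align}\label{eq:block}
\frac1L\,\E\big\|\E[S\mid Z]\big\|^2\le\frac{\Psi_h\big(x+\varepsilon\log(1/\varepsilon)\big)}{1-\varepsilon}+11\varepsilon\|h\|^2 .
\end{align}
\end{lemma}
\begin{IEEEproof}
See \emph{Appendix~\ref{app:block}}.
\end{IEEEproof}

Up to terms that vanish with $\varepsilon$, the right-hand side is the value obtained by treating each component separately. This leads to the main result.

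\begin{theorem}\label{thm:main}
Let $R>\delta$ and $0<\varepsilon\le1/16$. Suppose that
\begin{align}\label{eq:small}
r\le\varepsilon^2\ell,\qquad M\le\varepsilon^3d\ell,
\end{align}
and put $\eta=6\varepsilon\log(1/\varepsilon)/\Phi(R)$. In the model of Section~\ref{sec:model}, for every $K$ and every envelope $s$,
\begin{align}\label{eq:main}
\frac{\cV_s(R)}{1+\eta}\le\cE(R,M)\le\cE(R,0)\le\frac{\cV_s(R)}{1-\delta/R}.
\end{align}
In particular, if $R>0$ is fixed, $\ell\to\infty$, $r=o(\ell)$, and $M=o(d\ell)$, then $\cE(R,M)=(1+o(1))\cV_s(R)$ uniformly in $K$ and $s$.
\end{theorem}
\begin{IEEEproof}
See \emph{Appendix~\ref{app:main}}.
\end{IEEEproof}

\begin{remark}
At a fixed word length, the asymptotic statement covers any buffer that holds $o(\ell/r)$ complete updates. This includes residuals of the two factors, residuals of rank $o(\ell)$, and sketches with $o(d\ell)$ entries, under any update rule. None of them improves on \textbf{DISC} in the minimax sense. The case $M=0$ also shows that, among unbiased compressors of rate $R$ on $\mathcal W(s)$, \textbf{DISC} has asymptotically the smallest worst-case second moment.
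\end{remark}

\subsection{Sharpness of the Memory Threshold}
Error feedback does help if it is applied to a submatrix. A plain accumulator, however, has a word length that grows with the dimension. We avoid this by holding recent updates in factored form and rounding the accumulator only once every $\Theta(\ell/r)$ rounds.

\begin{theorem}\label{thm:large}
There is an absolute constant $c$ with the following property. Let $\alpha,\tau\in(0,1]$ satisfy $r\le\alpha\ell$ and $\delta\le\tau\le R/c$. If $M\ge c\,\alpha^2d\ell\log(2/\tau)$, then
\begin{align}\label{eq:large}
\cE(R,M)\le\alpha^2\|s\|^2+(1-\alpha^2)\cV_s(R)+c\,\tau(1+1/R)\cV_s(R).
\end{align}
\end{theorem}
\begin{IEEEproof}
See \emph{Appendix~\ref{app:large}}.
\end{IEEEproof}

With $\alpha=1$, a dimension-free number of memory bits per weight thus removes all but an arbitrarily small multiple of $\cV_s(R)$ from the cost of compression.

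\begin{corollary}\label{cor:threshold}
Fix $R,\gamma,\mu>0$. Let $\ell\to\infty$ with $r=o(\ell)$ and $\cV_s(R)\ge(1+\gamma)\|s\|^2$. The ratio $\cE(R,M)/\cE(R,0)$ tends to one if $M=o(d\ell)$. Its limit superior is less than one if $M\ge\mu d\ell$.
\end{corollary}
\begin{IEEEproof}
The first claim is \textbf{Theorem~\ref{thm:main}}. For the second, set $\tau=\alpha^3$ in \textbf{Theorem~\ref{thm:large}}. For a small fixed $\alpha$, its conditions hold for all large $\ell$, and
\begin{align*}
\frac{\cE(R,M)}{\cV_s(R)}\le1-\frac{\gamma\alpha^2}{1+\gamma}+c\,\alpha^3(1+1/R)<1.
\end{align*}
Since $\cE(R,0)/\cV_s(R)\to1$, the claim follows.
\end{IEEEproof}

For equal $s_i$ we have $\cV_s(R)=\|s\|^2/\Phi(R)$, so by \eqref{eq:Phibounds} a suitable $\gamma$ exists at every fixed rate.

\subsection{Fine-Tuning a Linear Layer from Raw Samples}
The limit does not come from forcing clients to work with low-rank updates. Suppose that in each round each client draws $r$ fresh samples
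\begin{align}\label{eq:linear}
y=(\theta_P+\theta^\ast)^\T x+z,\qquad x\sim\mathcal N(0,I_d),\quad z\sim\mathcal N(0,I_\ell),
\end{align}
with $x$ and $z$ independent. The pre-trained matrix $\theta_P$ is known. The unknown $\theta^\ast$ lies in a Frobenius ball about zero, of any positive radius that does not depend on $T$. Clients may process their samples arbitrarily, subject to the rate and memory constraints of Section~\ref{sec:model}. Let $\cE_{\rm lin}(R,M)$ denote the risk \eqref{eq:risk} for this problem.

\begin{theorem}\label{thm:linear}
Let $R>2\delta$ and $0<\varepsilon\le1/16$, and assume \eqref{eq:small}. With $\eta$ as in Theorem~\ref{thm:main},
\begin{align}
\frac1{1+\eta}\cdot\frac{d\ell}{r\Phi(R)}\le\cE_{\rm lin}(R,M)\le\cE_{\rm lin}(R,0)\le\frac1{1-2\delta/R}\cdot\frac{d\ell+1}{r\Phi(R)} .
\end{align}
\end{theorem}
\begin{IEEEproof}
See \emph{Appendix~\ref{app:linear}}.
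\end{IEEEproof}

\begin{remark}
Centralized least squares has normalized risk $d\ell/r$. Hence, for fixed $R$, $r=o(\ell)$, and $M=o(d\ell)$, the uplink multiplies the effective sample size by $(1+o(1))\Phi(R)$. Local training, adaptive ranks, and compression of the raw data cannot raise this factor.
\end{remark}

\section{Numerical Results}
This section evaluates the formulas of Section~\ref{sec:alloc} for square layers. It reports no training experiments.

\subsection{Effects of Component Dropping}
Table~\ref{tab:values} shows the factor by which the risk exceeds $\|s\|^2$ for equal $s_i$. The last row evaluates \textbf{Lemma~\ref{lem:code}} when every component is sent in every round. At low rates, that choice gives a factor of order $R^{-2}$, whereas dropping whole components gives order $R^{-1}$.

\begin{table}[h]
\caption{Risk Inflation for Square Layers and Equal Singular Values}\label{tab:values}
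\centering
\begin{tabular}{lcccccc}
\hline
Rate $R$ & $1/16$ & $1/8$ & $1/4$ & $1/2$ & $1$ & $2$\\ \hline
Optimal, $1/\Phi(R)$ & 28.3 & 14.2 & 7.08 & 3.54 & 1.78 & 1.14\\
No dropping, $(1-4^{-R})^{-2}$ & 145 & 39.5 & 11.7 & 4.00 & 1.78 & 1.14\\ \hline
\end{tabular}
\end{table}

\subsection{Effects of the Allocation Rule}
Suppose that the squared-score rule $R_i\propto s_i^2$ of \cite{kimchoi} is used inside \textbf{DISC}. Since $\Phi(x)\le\kappa x$, the objective in \eqref{eq:V} is then at least $\|s\|^2/(\kappa R)$. In the regime of \eqref{eq:nuclear}, this exceeds the optimum by a factor of at least $r\|s\|^2/(\sum_is_i)^2$. For $s_i=1/i$ and $r=32$, the decay exponent and rank reported in \cite{kimchoi}, the factor is about $3.1$ for all $R\le0.11$.

\section{Conclusion}
We determined the asymptotic minimax risk of averaging i.i.d.\ updates of rank $o(\min(d,\ell))$ at a fixed uplink rate with $o(d\ell)$ bits of client memory. A memoryless code attains it, and error feedback begins to help only when its buffer has the order of the full matrix. The same rate function governs the fine-tuning of a Gaussian linear layer.

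Three questions remain open. We have not determined the exact risk when $M$ is proportional to $d\ell$. The error term $\eta$ is small only for very wide layers, so sharper finite-size bounds would be useful. Finally, \textbf{DISC} searches an exponentially large codebook, and a practical version would need a structured quantizer.

\appendices

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Consider a unit vector $a\in\mathbb R^\nu$ encoded at level $p$, and let $b_\nu$ be the volume of the unit ball in $\mathbb R^\nu$. The cap $\{c:\langle c,a\rangle\ge\sqrt p\}$ has at least the area $b_{\nu-1}(1-p)^{(\nu-1)/2}$ of its base. The sphere has area $\nu b_\nu\le2\nu b_{\nu-1}$. Thus $I$ is geometric with a success probability $\pi\ge(1-p)^{\nu/2}/(2\nu)$ that does not depend on $a$. Its entropy is at most $\log(e/\pi)$, so a Shannon code has expected length at most
\begin{align}
\frac\nu2\log\frac1{1-p}+\log(11\nu).
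\end{align}
Summing over both vectors of each component and averaging over the levels gives the bound on the length.

The law of $c_I$ is invariant under orthogonal maps that fix $a$, so $\E[\hat a]=a$. Since $\beta\ge\sqrt p$, we also have $\|\hat a\|^2\le1/p$. The two vectors of a component use independent codebooks. Therefore
\begin{align}
\E[\hat W_i]=\sigma_iu_iv_i^\T,\qquad\E\|\hat W_i\|^2\le s_i^2\,\E[p_iq_i]/g_i^2=s_i^2/g_i .
\end{align}
The $\hat W_i$ are independent and have orthogonal means, so $\E\|\hat W\|^2=\sum_i\E\|\hat W_i\|^2$.

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
Let $U=[U_1\cdots U_L]$ and $V=[V_1\cdots V_L]$. Let $H$ be the $n\times n$ diagonal matrix that repeats $h$ a total of $L$ times. Then $S=UHV^\T$ and $\|H\|^2=L\|h\|^2$.

\emph{Step 1: Orthogonalization.} Almost surely $U$ and $V$ have full column rank. Write $U=\tilde UC_1$ and $V=\tilde VC_2$, where $C_1=(U^\T U)^{1/2}$ and $C_2=(V^\T V)^{1/2}$. By rotation invariance, $\tilde U$ and $\tilde V$ are independent uniform orthonormal frames. Put $\tilde S=\tilde UH\tilde V^\T$. Then
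\begin{align}\label{eq:split}
\|S-\tilde S\|=\|C_1HC_2-H\|\le\|(C_1-I)HC_2\|+\|H(C_2-I)\|.
\end{align}
In both models $\E[C_j^2]=I$, and each column of $C_j^2-I$ has expected squared norm at most $(n+1)/\ell\le2\varepsilon^2$. Also $(C_j-I)^2\preceq(C_j^2-I)^2$, and $C_1$ is independent of $C_2$. Hence each term on the right of \eqref{eq:split} has second moment at most $2\varepsilon^2\|H\|^2$.

Let $F=\E[\tilde S\mid Z]$, so that $\|F\|\le\|H\|$. Conditional expectation contracts $L^2$, and therefore
\begin{align}\label{eq:step1}
\E\|\E[S\mid Z]\|^2\le\Big(\sqrt{\E\|F\|^2}+2\sqrt2\,\varepsilon\|H\|\Big)^2\le\E\|F\|^2+7\varepsilon\|H\|^2 .
\end{align}

\emph{Step 2: Reduction to two subspaces.} Let $n'=2\lceil n/(8\varepsilon)\rceil$. Since $1\le n\le\varepsilon^2\ell$ and $\varepsilon\le1/16$, we have $\varepsilon\ell\ge16$, and so
\begin{align}\label{eq:nprime}
n/n'\le4\varepsilon,\qquad n+n'\le\varepsilon\ell/2 .
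\end{align}
Let $A\in\mathbb R^{d\times n'}$ and $B\in\mathbb R^{\ell\times n'}$ contain the leading left and right singular vectors of $F$. They are functions of $Z$. By convexity, the nuclear norm of $F$ satisfies $\|F\|_\ast\le\tr H\le\sqrt n\|H\|$. Consequently,
\begin{align}\label{eq:tail}
\|F\|^2-\|A^\T FB\|^2\le\sigma_{n'+1}(F)\|F\|_\ast\le\|F\|_\ast^2/n'\le4\varepsilon\|H\|^2 .
\end{align}

Put $P=\tilde U^\T AA^\T\tilde U$ and $Q=\tilde V^\T BB^\T\tilde V$. Let $p_j$, $q_j$, and $h_{(j)}$ be the eigenvalues of $P$, $Q$, and $H$ in decreasing order. Horn's inequality states that the singular values of a product are weakly majorized by the products of the ordered singular values \cite[Sec.~3.3]{hj}. Together with Jensen's inequality, it gives
\begin{align}\label{eq:horn}
\E\|A^\T FB\|^2\le\E\|A^\T\tilde SB\|^2=\E\tr(HPHQ)\le\E\sum_{j=1}^nh_{(j)}^2p_jq_j .
\end{align}

\emph{Step 3: Information cost of the overlaps.} First let $A$ be deterministic. Realize $\tilde U$ as $G(G^\T G)^{-1/2}$, where $G$ is a standard Gaussian $d\times n$ matrix. Then $\tilde U$ is independent of $G^\T G$, and
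\begin{align}\label{eq:det}
\det\big(G^\T(I-AA^\T)G\big)=\det(I-P)\det(G^\T G).
\end{align}
The two matrices involving $G$ are Wishart with $d-n'$ and $d$ degrees of freedom. The determinant of an $n\times n$ Wishart matrix with $\nu$ degrees of freedom is a product of independent $\chi^2_{\nu-j}$ variables, $0\le j<n$ \cite[Sec.~3.2]{muirhead}. Also $\E(\chi_\nu^2)^{-a}=2^{-a}\Gamma(\nu/2-a)/\Gamma(\nu/2)$ for $a<\nu/2$.

Take moments of order $-a$ in \eqref{eq:det}, with $a=(1-\varepsilon)d/2$. Since $n'$ is even,
\begin{align}\label{eq:wilks}
\E\det(I-P)^{-a}=\prod_{j=0}^{n-1}\prod_{i=1}^{n'/2}\frac{d-j-2i}{\varepsilon d-j-2i}\le(2/\varepsilon)^{nn'/2},
\end{align}
where every denominator is at least $\varepsilon d/2$ by \eqref{eq:nprime}. The same bound holds for $Q$ with $\ell$ in place of $d$.

Now let $f=(1-\varepsilon)(d+\ell)\sum_j\rho(p_j,q_j)$, so that
\begin{align*}
2^f=\det(I-P)^{-(1-\varepsilon)d/2}\det(I-Q)^{-(1-\varepsilon)\ell/2}.
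\end{align*}
Let $\E_\otimes$ denote expectation when $(U,V)$ and $Z$ are drawn independently from their marginals. By \eqref{eq:wilks}, $\E_\otimes2^f\le(2/\varepsilon)^{nn'}$. The Donsker--Varadhan inequality $\E f\le I(U,V;Z)+\log\E_\otimes2^f$ then yields
\begin{align}\label{eq:dv}
\E\,\frac1n\sum_{j=1}^n\rho(p_j,q_j)\le\frac1{1-\varepsilon}\left(x+\frac{n'\log(2/\varepsilon)}{d+\ell}\right)\le\frac{x+\varepsilon\log(1/\varepsilon)}{1-\varepsilon}.
\end{align}
In particular, $p_j,q_j<1$ almost surely.

\emph{Step 4: Combination.} By definition, $p_jq_j\le\Phi(\rho(p_j,q_j))$. Each $h_i$ occurs $L$ times among the $h_{(j)}$. Averaging over these occurrences and using the concavity of $\Phi$ gives
\begin{align}
\sum_jh_{(j)}^2p_jq_j\le L\,\Psi_h\Big(\frac1n\sum_j\rho(p_j,q_j)\Big).
\end{align}
Take expectations, and apply Jensen's inequality, \eqref{eq:dv}, and $\Psi_h(y/(1-\varepsilon))\le\Psi_h(y)/(1-\varepsilon)$. Together with \eqref{eq:step1}, \eqref{eq:tail}, and \eqref{eq:horn}, this proves \eqref{eq:block}.

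\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For the upper bound, run \textbf{DISC} with an allocation that is optimal for $R-\delta$, and average the $KT$ outputs. These are independent and unbiased, and each $g_i$ can be taken arbitrarily close to $\Phi(R_i)$. \textbf{Lemma~\ref{lem:code}} gives $\cE(R,0)\le\cV_s(R-\delta)$, and \eqref{eq:scaling} completes the bound. We now prove the lower bound.

\emph{Step 1: Block decomposition of the Fisher information.} Suppose that the data of all clients and rounds are i.i.d.\ from a smooth model with parameter $\Theta\in\mathbb R^{d\times\ell}$. Let $\Xi_k$ be the score of all data of client $k$. The score of $(\omega,\Pi^T)$ is $\sum_k\E[\Xi_k\mid\omega,\Pi^T]$. Denote its second moment, the trace of the Fisher information, by $J(\Theta)$.

Given $\omega$, the data that produce a fixed transcript form a product set over the clients. The clients' data therefore remain independent given $(\omega,\Pi^T)$. For $k\ne k'$, the cross term in $J(\Theta)$ thus equals $\E\langle\Xi_k,\Xi_{k'}\rangle=0$, and
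\begin{align}
J(\Theta)=\sum_k\E\|\E[\Xi_k\mid\omega,\Pi^T]\|^2 .
\end{align}

Set $L=\lfloor\varepsilon^2\ell/r\rfloor$ and $n=Lr$, so that $\varepsilon^2\ell/2\le n\le\varepsilon^2\ell$. Divide time into $N=\lceil T/L\rceil$ blocks of $L$ rounds, appending silent rounds if needed. Let $\Xi_{k,j}$ be the score of the data of client $k$ in block $j$. Let $Z_{k,j}$ consist of that client's messages in the block and its state at the end of the block. Let $\cG_{k,j}$ be generated by $\omega$, all data of the other clients, and $Z_{k,1},\dots,Z_{k,j}$. We use three facts.
\begin{enumerate}
\item The transcript is $\cG_{k,N}$-measurable.
\item Given $\cG_{k,j-1}$, the data of client $k$ in block $j$ have their original law, and $Z_{k,j}$ is a function of them.
\item The later $Z_{k,j'}$ are functions of $\cG_{k,j}$ and of independent later data. Hence $\E[\Xi_{k,j}\mid\cG_{k,N}]=\E[\Xi_{k,j}\mid\cG_{k,j}]$.
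\end{enumerate}
By the second fact, the conditional expectations in the third are martingale differences. It follows that
\begin{align}\label{eq:fisher}
J(\Theta)\le\sum_{k=1}^K\sum_{j=1}^N\E\|\E[\Xi_{k,j}\mid\cG_{k,j}]\|^2 .
\end{align}

Given $\cG_{k,j-1}$, the messages followed by the state form a prefix-free description of $Z_{k,j}$. Write its conditional expected length, which bounds the entropy, as $x_{k,j}n(d+\ell)$. The rate constraint and \eqref{eq:small} give
\begin{align}\label{eq:avg}
\frac1{KN}\sum_{k,j}\E[x_{k,j}]\le R+\frac M{n(d+\ell)}\le R+2\varepsilon .
\end{align}

\emph{Step 2: Value of the block bound.} Let $\Lambda_h(x)$ denote the right-hand side of \eqref{eq:block}. It is concave, continuous, and nondecreasing. We claim that
\begin{align}\label{eq:Lambda}
\Lambda_h(R+2\varepsilon)\le(1+\eta)\Psi_h(R).
\end{align}
Concavity gives $\Psi_h(y)\le(y/R)\Psi_h(R)$ for $y\ge R$. The uniform allocation gives $\|h\|^2\le\Psi_h(R)/\Phi(R)$. Since $\log(1/\varepsilon)\ge4$,
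\begin{align*}
\frac{\Lambda_h(R+2\varepsilon)}{\Psi_h(R)}\le\frac{1+1.5\,\varepsilon\log(1/\varepsilon)/R}{1-\varepsilon}+\frac{11\varepsilon}{\Phi(R)}\le1+\eta .
\end{align*}
The last step uses $\varepsilon\le1/16$ and $\Phi(R)\le\min(1,2R\ln2)$, which follows from \eqref{eq:Phibounds}.

\emph{Step 3: Choice of weights.} Let $(R_i)$ attain \eqref{eq:V}, and put $\phi_i=\Phi(R_i)$ and $h_i=s_i/\phi_i$. Take any $x_i\ge0$ with average at most $R$ and any $0\le\lambda<1$. Concavity of $\Phi$ and optimality of $(R_i)$ give
\begin{align*}
\sum_i\frac{s_i^2}{\phi_i+\lambda(\Phi(x_i)-\phi_i)}\ge\sum_i\frac{s_i^2}{\Phi((1-\lambda)R_i+\lambda x_i)}\ge\cV_s(R),
\end{align*}
with equality at $\lambda=0$. Differentiating the left side at zero shows that $\sum_ih_i^2\Phi(x_i)\le\sum_ih_i^2\phi_i$. Therefore
\begin{align}\label{eq:dual}
\Psi_h(R)=\langle s,h\rangle=\cV_s(R).
\end{align}

\emph{Step 4: A hard family.} Let $\mathbb P_0$ be the law of two independent uniform frames $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{\ell\times r}$. For small $\Theta$, let $\mathbb P_\Theta$ have density
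\begin{align}
f_\Theta(U,V)=1+d\ell\,\langle\Theta,U\operatorname{diag}(h)V^\T\rangle
\end{align}
with respect to $\mathbb P_0$. Every update is $W=U\operatorname{diag}(s)V^\T$ with a fresh pair $(U,V)\sim\mathbb P_\Theta$. We treat the frames as the client's data, which can only help the client. Under $\mathbb P_0$ we have $\E W=0$, $\E[u_iu_j^\T]=\mathbf 1_{i=j}I/d$, and $\E[v_iv_j^\T]=\mathbf 1_{i=j}I/\ell$. Hence
\begin{align}\label{eq:mean}
\theta^\ast=\langle s,h\rangle\Theta=\cV_s(R)\,\Theta .
\end{align}

Keep $d$, $\ell$, $L$, and $h$ fixed, and let $\Theta\to0$. The density of one block tends to $1$ uniformly. Its score tends uniformly to the bounded matrix $d\ell\,S$, with $S$ as in \textbf{Lemma~\ref{lem:block}}. For any discrete function $Z$ of a block, the probability of each value and the conditional law given that value therefore change by factors $1+o(1)$. Consequently,
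\begin{align}
\E_\Theta\|\E_\Theta[\text{block score}\mid Z]\|^2\le(d\ell)^2\,\E_0\|\E_0[S\mid Z]\|^2+o(1).
\end{align}
Likewise, the expected length of a description of $Z$ under $\mathbb P_0$ is at most $1+o(1)$ times that under $\mathbb P_\Theta$. Both estimates are uniform in $Z$.

Apply these estimates and \textbf{Lemma~\ref{lem:block}} to each term of \eqref{eq:fisher}, conditionally on $\cG_{k,j-1}$. Jensen's inequality with \eqref{eq:avg}, \eqref{eq:Lambda}, and \eqref{eq:dual} gives
\begin{align}\label{eq:Jbound}
J(\Theta)\le(d\ell)^2K(T+L)\big[(1+\eta)\cV_s(R)+o(1)\big],
\end{align}
where the $o(1)$ term, as $\Theta\to0$, depends neither on $T$ nor on the scheme.

\emph{Step 5: Risk bound.} Give the entries of $\Theta$ independent cosine-squared priors on a small interval about zero. Let $J_0<\infty$ be the trace of the Fisher information of this prior. Given $\omega$, the transcript probabilities are polynomials in $\Theta$, and the scores are bounded. The multivariate van Trees inequality \cite{gill} therefore applies. It states that every estimator satisfies
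\begin{align}\label{eq:vt}
\E\|\hat\Theta-\Theta\|^2\ge\frac{(d\ell)^2}{\E[J(\Theta)]+J_0}.
\end{align}
Use \eqref{eq:mean} and \eqref{eq:Jbound}, let $T\to\infty$, and then shrink the interval to zero. This gives $\cE(R,M)\ge\cV_s(R)/(1+\eta)$.

For the asymptotic statement, take $\varepsilon=\max\{(r/\ell)^{1/2},(M/d\ell)^{1/3}\}\to0$. By \eqref{eq:Phibounds}, $\Phi(R)$ is bounded away from zero for all aspect ratios, so $\eta\to0$. Also $\delta\to0$.

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}
We use two elementary tools. First, independent randomized rounding of the coordinates of a vector to $\Delta\mathbb Z^\nu$ is unbiased. Its error has norm at most $\Delta\sqrt\nu$ and second moment at most $\nu\Delta^2/4$. Second, a sign bit and an Elias gamma code for each coordinate describe $z\in\mathbb Z^\nu$ with at most
\begin{align}\label{eq:elias}
\sum_{j=1}^\nu2\log(2+2|z_j|)\le2\nu\log\big(2+2\|z\|/\sqrt\nu\big)
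\end{align}
bits.

\emph{Scheme.} Take $c\ge220$. Each client sends every update by \textbf{DISC}, with an allocation for the rate $R-110\tau$. By \eqref{eq:scaling}, we can arrange that $\cV'=\sum_is_i^2/g_i$ satisfies
\begin{align}\label{eq:Vprime}
\|s\|^2\le\cV'\le(1+330\tau/R)\,\cV_s(R).
\end{align}
Using the shared randomness, select once and uniformly $d'=\lceil\alpha d\rceil$ rows and $\ell'=\lceil\alpha\ell\rceil$ columns. Let $[W]$ denote $W$ with the entries outside this submatrix set to zero. Put
\begin{align}
\nu=d'\ell'\le4\alpha^2d\ell,\qquad L=\lfloor\alpha\ell/r\rfloor\ge\frac{\alpha\ell}{2r},\qquad\Delta^2=\frac{\tau^2L\cV'}\nu,\qquad\varrho^2=\frac{L\cV'}{\tau^2}.
\end{align}

In each round, the client restricts $(\sigma_i/s_i)u_i$ and $v_i$ to the selected coordinates. It rounds these vectors independently with steps $\tau/\sqrt{d'}$ and $\tau/\sqrt{\ell'}$, and stores the results $\tilde u_i,\tilde v_i$ in a buffer. The matrix $\tilde W=\sum_is_i\tilde u_i\tilde v_i^\T$ is unbiased for $[W]$. Its variance is at most $\|s\|^2((1+\tau^2/4)^2-1)\le\tau^2\|s\|^2$.

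The client also keeps an accumulator $a\in\Delta\mathbb Z^\nu$, initially zero. After every $L$ rounds, it adds $\sum_t(\tilde W^t-[\hat W^t])$ over these rounds, reading the $\hat W^t$ from the transcript. It rounds the result randomly to $\Delta\mathbb Z^\nu$ and clears the buffer. It then sends one bit indicating whether $\|a\|>\varrho$. If so, it also sends $a$ and resets it to zero.

We ignore the last incomplete group of rounds, so we may assume that $L$ divides $T$. The client sends its accumulator at the end. The server adds all $\hat W_k^t$ and all received accumulators, and divides by $KT$.

\emph{Memory.} By \eqref{eq:elias}, the buffer takes at most $2Lr(d'+\ell')\log(4+2/\tau)$ bits. The stored accumulator has norm at most $\varrho$, so it takes at most $2\nu\log(2+2/\tau^2)$ bits. The total is $O(\alpha^2d\ell\log(2/\tau))$.

\emph{Rate.} The increments of the accumulator are martingale differences. Each has second moment at most
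\begin{align*}
L(\tau^2\|s\|^2+\cV')+\nu\Delta^2/4\le3L\cV'.
\end{align*}
Hence the squared norms of all accumulators sent by a client have expected sum at most $3T\cV'$. By \eqref{eq:elias}, sending an accumulator with $\|a\|>\varrho$ costs at most $2\nu\log(2+2/\tau^2)\|a\|^2/\varrho^2$ bits. Since $\nu/L\le8r(d+\ell)$, these transmissions add at most $48\tau^2\log(2+2/\tau^2)\le106\tau$ to the rate.

The indicator bits and the overhead of \textbf{DISC} add at most $2\delta\le2\tau$. The cost of a final accumulator of norm at most $\varrho$ is bounded independently of $T$. Thus the rate is at most $R$ for all large $T$.

\emph{Risk.} Each update contributes
\begin{align*}
W+\big(\hat W-W-[\hat W-W]\big)+\big(\tilde W-[W]\big)
\end{align*}
to the server's sum, and each group of $L$ rounds contributes one rounding error. All error terms are conditionally centered and mutually uncorrelated. Each entry lies in the submatrix with probability at least $\alpha^2$, independently of $\hat W-W$. Also $\E\|\hat W-W\|^2\le\cV'-\E\|W\|^2$. The mean squared error per update is therefore at most
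\begin{align*}
\E\|W\|^2+(1-\alpha^2)(\cV'-\E\|W\|^2)+\tau^2\|s\|^2+\tau^2\cV'/4\le\alpha^2\|s\|^2+(1-\alpha^2)\cV'+2\tau^2\cV'.
\end{align*}
With \eqref{eq:Vprime}, this proves \eqref{eq:large} for a sufficiently large $c$.

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Subtracting $\theta_P^\T x$ from $y$, we may assume that $\theta_P=0$.

\emph{Lower bound.} Take $\Theta=\theta^\ast$. The score of one sample is $xz^\T$. For every $\Theta$, the data of a block are a function of the vectors $x/\sqrt d$ and $z/\sqrt\ell$. The block score is $\sqrt{d\ell}\,S$, where $S$ is as in the Gaussian case of \textbf{Lemma~\ref{lem:block}} with $h=(1,\dots,1)$. For these weights, $\Psi_h(R)=r\Phi(R)$. Steps 1 and 2 of Appendix~\ref{app:main} then give
\begin{align}
J(\Theta)\le d\ell\,K(T+L)(1+\eta)\,r\Phi(R).
\end{align}
The Gaussian model is differentiable in quadratic mean, and hence so is the transcript model. Apply \eqref{eq:vt} with a prior supported in the parameter ball, and let $T\to\infty$.

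\emph{Upper bound.} Given a pilot estimate $\tilde\theta$, the rank-one matrix $G=x(y-\tilde\theta^\T x)^\T$ satisfies
\begin{align}
\E[G]=\theta^\ast-\tilde\theta,\qquad\E\|G\|^2=d\ell+(d+2)\|\theta^\ast-\tilde\theta\|^2 .
\end{align}
For each sample, the client rounds $\|G\|$ randomly to an adjacent integer and sends it by \eqref{eq:elias}. Independently, it sends $G/\|G\|$ by rank-one \textbf{DISC} with allocated rate $R-2\delta$. The product of the two reconstructions is unbiased for $G$. Its second moment is at most $(\E\|G\|^2+1/4)/g$, where $g$ can be taken arbitrarily close to $\Phi(R-2\delta)\ge(1-2\delta/R)\Phi(R)$.

Use $\tilde\theta=0$ in the first $\lceil\sqrt T\rceil$ rounds. Averaging the reconstructions gives a pilot with mean squared error $O(T^{-1/2})$, uniformly over the ball, at a cost of $O(\sqrt T)$ bits. This pilot is a function of the transcript, so the clients can use it in the remaining rounds without memory.

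In those rounds, the norm costs at most $2\log(2+2d)+o(1)$ expected bits per sample, which is strictly less than $(d+\ell)\delta$. The rate is therefore at most $R$ for large $T$. The server adds the average of the later reconstructions to the pilot. Conditionally on the pilot, this estimate is unbiased, and its normalized risk is at most $(d\ell+1/4+o(1))/(rg)$. This proves the upper bound.

\end{document}
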